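# Quantum Best Arm Identification with Weak Oracles: Tight Query Complexity and an Instance-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fixed-confidence best arm identification when each arm has its own quantum oracle and each query addresses one arm. The known gap-dependent upper and lower bounds differ by logarithmic factors in the number of arms and in the gaps. We remove these factors. A single algorithm, given only the number of arms and the confidence parameter $\delta$, finds the best arm with $O(H\log(1/\delta))$ queries, both in expectation and with high probability. Here $H$ is the sum of the inverse gaps between the arms' amplitude angles, and it is at most the sum of the inverse mean gaps. The bound is optimal up to a constant on every instance whose best mean is bounded away from one. Thus the gap-entropy and iterated-logarithm terms, which are unavoidable for classical bandits, both disappear. The algorithm carries one qubit from arm to arm, and we prove that no algorithm carrying only classical information achieves the same bound. For the top $m$ arms we obtain $O(H\log(m/\delta))$ queries and show that the factor $\log m$ is necessary in the worst case.

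## 1 Introduction

A quantum computer can estimate a mean with quadratically fewer queries than classical sampling needs (Brassard et al. 2002), and this speeds up many learning tasks. Among the most basic is best arm identification (BAI) in a multi-armed bandit. The learner faces $K$ arms with unknown means $\mu_1,\dots,\mu_K$ and must name the best one with probability at least $1-\delta$. In top $m$ arms identification (TMI), it must name the best $m$.

Two kinds of quantum access have been studied. The *strong* oracle of D. Wang et al. (2021) accepts a superposition of arms. The *weak* oracle of Wan et al. (2023), which is our subject, provides a separate unitary for each arm:

$$\textbf{(Weak quantum oracle)}\qquad \mathcal O_k:|0\rangle\mapsto\sqrt{\mu_k}\,|1\rangle|g_k^1\rangle+\sqrt{1-\mu_k}\,|0\rangle|g_k^0\rangle. \tag{1}$$

The unit vectors $|g_k^0\rangle,|g_k^1\rangle$ are unknown states of a work register. This register may be absent for Bernoulli rewards. With it, Eq. (1) covers rewards in $[0,1]$.

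Let $\Delta_k$ be the mean gap of arm $k$. X. Wang et al. (n.d.) solved BAI in this model with $O(\sum_k\Delta_k^{-1}\log(4/\Delta_k)\log(K/\delta))$ queries. The tree search algorithm of Hu, Hu, and Zhou (2026), run on a tree of depth one, improves this to $O(\sum_k\Delta_k^{-1}(\log(K/\delta)+\log\log(4/\Delta_k)))$. The lower bounds in both works have the form $\sum_k\Delta_k^{-1}\log(1/\delta)$.

Classical theory suggests that part of the difference should be unavoidable. For Gaussian arms, the instance-wise complexity contains an entropy of the gaps (Aronow, Kallus, and Lopatto 2026; Yao, Zhao, and Zhou 2026), and an unknown gap costs an iterated logarithm (Farrell 1964). We show that neither cost arises with the weak oracle.

### 1.1 Contributions

Write $\mu_k=\sin^2\theta_k$, and let $H$ be the sum of the inverse gaps between the angles, as defined in Eq. (2). We always have $H\le\sum_k1/\Delta_k$. For BAI with best arm 1,

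$$H=\Theta\Big(\sum_{k\ge2}\frac{\sqrt{\mu_1(1-\mu_k)}}{\Delta_k}\Big).$$

In Section 3 we prove three lower bounds. BAI needs $\Omega(H\log(1/\delta))$ expected queries on every instance with $\mu_1$ bounded away from one (Theorem 1). TMI with $m\le K/2$ needs $\Omega(H\log(m/\delta))$ queries in the worst case (Theorem 2). An algorithm that keeps only classical information when it changes arms must pay an iterated logarithm, even for two arms (Theorem 3). Both earlier algorithms above are of this kind.

In Section 4 we prove our main result, a BAI algorithm with query complexity $O(H\log(1/\delta))$ on every instance (Theorem 4). It rests on a comparison of two arms that never reports a difference when they are tied. As a result, its error probabilities are summable over all accuracy scales at no extra cost. We then solve TMI with $O(H\log(m/\delta))$ queries (Theorem 5). Table 1 compares the bounds.

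Table 1: Query complexity up to constants. Here $H_2=\sum_k\Delta_k^{-2}$, $\Delta$ is the smallest gap, and Ent is the gap entropy. Each lower bound holds under the conditions of its theorem.

| | Lower Bound | Upper Bound |
|---|---|---|
| Classical Gaussian BAI (Aronow et al.; Yao et al.) | $H_2(\log\frac1\delta+\mathrm{Ent})$ | $H_2(\log\frac1\delta+\mathrm{Ent})+\frac1{\Delta^2}\log\log\frac1\Delta$ |
| Weak oracle (X. Wang et al. n.d.) | see Remark 1 | $\sum_k\frac1{\Delta_k}\log\frac4{\Delta_k}\log\frac K\delta$ |
| Weak oracle BAI (Hu et al.) | $\sum_k\frac1{\Delta_k}\log\frac1\delta$ | $\sum_k\frac1{\Delta_k}(\log\frac K\delta+\log\log\frac4{\Delta_k})$ |
| Weak oracle BAI (this paper) | $H\log\frac1\delta$ | $H\log\frac1\delta$ |
| Weak oracle TMI, $m\le K/2$ (this paper) | $H\log\frac m\delta$ in the worst case | $H\log\frac m\delta$ |

### 1.2 Related Works

X. Wang et al. (2025) give BAI bounds in terms of $K/\Delta$ and consider oracles that address several arms at once. The polynomial method (Beals et al. 2001) has given high-confidence lower bounds for phase estimation (Mande and de Wolf 2026), bandit regret (Liu, Li, and Lui 2026), and tree search (Hu, Hu, and Zhou 2026). Theorem 1 is an angular version of the bound of Hu et al., proved by the truncation and point-versus-interval approach of Liu et al. We include it for completeness. Theorem 2 is a quantum counterpart of the bound of Kalyanakrishnan et al. (2012). Theorem 3 adapts Farrell's idea of counting stopping probability at a tie.

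Our algorithms borrow several tools. The tie test is built on the swap test (Buhrman et al. 2001). Taking pivots from a random sample goes back to Floyd and Rivest (1975), and we use the halving method of Even-Dar, Mannor, and Mansour (2002) and Kalyanakrishnan and Stone (2010). Separating proposal from verification appears in Karnin (2016). Geometrically growing budgets, together with the fact that a poor output requires many simultaneous errors, appear in Chen, Li, and Qiao (2017).

## 2 Model

**Query model.** In each query, the algorithm chooses an arm $k$ classically and applies $\mathcal O_k$ or $\mathcal O_k^\dagger$. Between queries it may apply any instance-independent operation, including measurements with countably many outcomes. Let $Q_k$ be the number of queries to arm $k$, and let $Q=\sum_kQ_k$. A *transcript* is the full classical record of a terminating run. Our lower bounds hold with or without a work register and allow controlled queries. Our algorithms need no controlled queries.

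**Instances.** Let $\theta_k=\arcsin\sqrt{\mu_k}\in[0,\pi/2]$. For the analysis only, number the arms so that $\theta_1\ge\dots\ge\theta_m>\theta_{m+1}\ge\dots\ge\theta_K$. BAI is the case $m=1$. Define

$$\Gamma_k=\begin{cases}\theta_k-\theta_{m+1}&k\le m,\\ \theta_m-\theta_k&k>m,\end{cases}\qquad \Gamma=\theta_m-\theta_{m+1},\qquad H=\sum_{k=1}^K\frac1{\Gamma_k}. \tag{2}$$

The gaps $\Delta_k$ are defined in the same way from the means. Note that $K\le2H$. For $\mu>\mu'$ we have $\mu-\mu'=\sin(\theta-\theta')\sin(\theta+\theta')$, and $\sin(\theta+\theta')$ lies between $\sqrt{\mu(1-\mu')}$ and twice that value. This gives the estimates of $H$ in Section 1.1.

**Identification.** Throughout, $\delta\in(0,1/4]$ and logarithms are natural. An algorithm is *$\delta$-correct* if, on every instance with a unique top set, it stops almost surely and outputs that set with probability at least $1-\delta$.

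Even on an instance with ties, such an algorithm outputs a fixed set $S$ with probability at most $\delta$ if $S$ omits an arm strictly better than one of its members. To see this, perturb the angles to break the ties and apply Fatou's lemma to the transcript probabilities, which are continuous in the oracles.

## 3 Lower Bound

We first prove two lemmas on how transcript probabilities depend on one angle, and then derive the three bounds.

### 3.1 Preliminary Bounds

For real $y$, let $\mathcal O_k(y)$ be $\mathcal O_k$ followed by a rotation through $y-\theta_k$ in the plane of $|0\rangle|g_k^0\rangle$ and $|1\rangle|g_k^1\rangle$. For $y\in[0,\pi/2]$ this is a weak oracle with angle $y$. Let $P_y$ be the law of the run with this oracle and all other oracles fixed.

**Lemma 1** (Polynomial method). *Let $E$ be a set of transcripts with $Q_k\le n$. Then $P_y(E)$ is a trigonometric polynomial in $y$ of degree at most $2n$, and $\sum_{\tau\in E}|\partial_y^rP_y(\tau)|\le(2n)^r$ for all $y$ and all $r\ge1$.*

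*Proof.* Along a fixed transcript, the algorithm composes fixed completely positive maps with at most $n$ query channels whose entries have degree at most 2 in $y$. So $P_y(\tau)$ has degree at most $2n$, and so does any pointwise convergent sum of such functions. A finite sum $\sum\pm P_y(\tau)$ is bounded by 1. By Bernstein's inequality its $r$-th derivative is bounded by $(2n)^r$. Choose the signs to match those of the derivatives at $y$. □

**Lemma 2** (Extrapolation). *Let $I$ be a closed interval of length $\Lambda$, let $y_0\in I$, and let $\rho\in(0,1]$.*

*(a) If $F\in C^r(I)$ is real and $Z\subseteq I$ has measure at least $\rho\Lambda$, then*
$$|F(y_0)|\le(4e/\rho)^r\sup_Z|F|+\frac{\Lambda^r}{r!}\sup_I|F^{(r)}|.$$

*(b) Let $f(y)=P_y(E)$ be as in Lemma 1, with $f(y_0)\ge1/2$, and let $r=\lceil4en\Lambda\rceil+3$. Then $\{y\in I:f(y)\le(\rho/(8e))^r\}$ has measure less than $\rho\Lambda$.*

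*Proof.* (a) Greedily choose $r$ points of $Z$ at mutual distances at least $\sigma=\rho\Lambda/(2r)$. This is possible because $r-1$ points exclude measure less than $\rho\Lambda$. Interpolate $F$ at these points. The absolute values of the Lagrange basis polynomials at $y_0$ sum to at most
$$\sum_{i=1}^r\frac{(\Lambda/\sigma)^{r-1}}{(i-1)!(r-i)!}=\frac{(4r/\rho)^{r-1}}{(r-1)!}\le(4e/\rho)^r.$$
The second term in (a) is the usual interpolation remainder.

(b) The remainder is at most $(2en\Lambda/r)^r\le2^{-r}$. If the set had measure at least $\rho\Lambda$, part (a) would give $1/2\le2^{1-r}\le1/4$. □

### 3.2 Lower Bounds for Best Arm and Top *m* Arms Identification

**Theorem 1** (Lower bound on each instance). *Let $\eta\in(0,1)$. Every $\delta$-correct algorithm satisfies*
$$\mathbb E[Q_k]\ge\frac{\log(1/\delta)}{216\,\Gamma_k\log(32e/\eta)}$$
*for all $k>m$ if $\mu_m\le1-\eta$, and for all $k\le m$ if $\mu_{m+1}\ge\eta$. In particular, BAI needs $\Omega_\eta(H\log(1/\delta))$ expected queries on every instance with $\mu_1\le1-\eta$.*

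*Proof.* Let $k>m$ and suppose that $n=4\mathbb E[Q_k]$ is finite. Let $f(y)$ be the probability under $P_y$ of outputting $\{1,\dots,m\}$ with $Q_k\le n$. Markov's inequality gives $f(\theta_k)\ge1/2$.

Since $\pi/2-\theta_m\ge\cos\theta_m\ge\eta$, the interval $Z=[\theta_m,\theta_m+\eta\Gamma_k/2]$ consists of valid angles. Correctness and continuity give $f\le\delta$ on $Z$. Lemma 2(b), with $I=[\theta_k,\theta_k+2\Gamma_k]$ and $\rho=\eta/4$, then yields
$$\log(1/\delta)\le(8en\Gamma_k+4)\log(32e/\eta).$$
Lemma 1 also gives $2n\Gamma_k\ge f(\theta_k)-f(\theta_m)\ge1/4$. Hence $8en\Gamma_k+4\le54n\Gamma_k$, which proves the bound. The case $k\le m$ is symmetric. For BAI, sum over $k\ge2$ and use $\Gamma_1=\Gamma_2$. □

*Remark* 1 (Angles and means). The $\log(1/\delta)$ lower bound of X. Wang et al. (n.d.) is argued through copies of $\mathcal O_k|0\rangle$. With unitary queries, its coefficient $\sum_k1/\Delta_k$ cannot hold uniformly over means below $1/2$. For example, for means $(2\epsilon,\epsilon)$, Theorem 4 uses only $O(\epsilon^{-1/2}\log(1/\delta))$ queries.

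For TMI, no algorithm attains $O(H\log(1/\delta))$ uniformly in $m$. The next theorem is proved in Appendix A.1.

**Theorem 2** (Necessity of $\log m$). *Let $m\le K/2$ and $\gamma\in(0,1/10]$. Consider the instances with $m$ angles in $I^+=[\frac\pi4,\frac\pi4+\gamma]$ and the rest in $I^-=[\frac\pi4-2\gamma,\frac\pi4-\gamma]$, for which $K/(3\gamma)\le H\le K/\gamma$. Every $\delta$-correct algorithm has $\mathbb E[Q]\ge c(K/\gamma)\log(m/\delta)$ on one of them, where $c>0$ is universal.*

Following the terminology of arXiv:2612.37509, call an algorithm *staged* if it keeps only its classical record whenever it changes arms. The next theorem is proved in Appendix A.2.

**Theorem 3** (Necessity of quantum memory). *Every staged $\delta$-correct algorithm for two arms satisfies*
$$\limsup_{\gamma\to0}\ \sup_{y\in[\pi/8,\pi/6]}\frac{\gamma\,\mathbb E_{y+\gamma,y}[Q]}{\log\log(1/\gamma)}\ge\frac1{2000},$$
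*where the subscripts are the two angles.*

## 4 Algorithm

Both algorithms double a budget $T$, propose an answer within that budget, and try to certify it. We begin with an estimator whose error has a decaying tail. Liu, Li, and Lui (2026) use a similar bound for means.

**Lemma 3** (Adapted from Brassard et al. 2002). *For $\epsilon\in(0,1]$ and $\alpha\in(0,1/2]$, a procedure $\mathrm{Est}(k,\epsilon,\alpha)$ makes $O(\epsilon^{-1}\log(1/\alpha))$ queries and returns $\hat\theta_k\in[0,\pi/2]$ with*
$$\mathbb P(|\hat\theta_k-\theta_k|\ge x)\le\alpha\epsilon/x\qquad\text{for all }x\ge\epsilon.$$

*Proof.* By Theorem 11 of Brassard et al., amplitude estimation with $O(n)$ queries returns an angle within $j\pi/n$ of $\theta_k$ with probability at least $1-1/(2(j-1))$, for every integer $j\ge2$. An error of at least $x$ therefore has probability at most $4\pi/(nx)$. Take $n=\lceil32\pi/\epsilon\rceil$ and the median of $2r-1$ runs, where $r=\lceil\log_2(1/\alpha)\rceil$. The probability becomes at most $(16\pi/(nx))^r\le(\epsilon/(2x))^r\le\alpha\epsilon/x$. □

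We call such an estimate *accurate* if its error is less than $\epsilon$.

### 4.1 Comparing Two Arms

Fix arms $a,b$ and put $d=\theta_a-\theta_b$. Either arm may be replaced by a known angle $x\in[0,\pi/2]$, whose oracle is a known rotation.

**Lemma 4** (Tie test). *For each $n\ge1$, there is a test using at most $4n$ queries that clicks with probability at most $n^2d^2/2$. If $d\ge\pi/n$, it clicks with probability at least $1/16$.*

*Proof.* Let $G_k=\mathcal O_k(2|0\rangle\langle0|-\mathrm{Id})\mathcal O_k^\dagger Z$, where $Z$ is the Pauli operator on the reward qubit. It rotates the plane in Eq. (1) through $2\theta_k$, so $\langle0|\mathcal O_k^\dagger G_k^J\mathcal O_k|0\rangle=\cos2J\theta_k$. A controlled $G_k$ needs only two ordinary queries, since it suffices to control the two known reflections.

Draw $J=|U-V|$, with $U,V$ independent and uniform on $\{1,\dots,n\}$. For each of the two arms, prepare a control qubit $|+\rangle$ and an arm register $|0\rangle$. Apply $\mathcal O_k$, then controlled $G_k^J$, then $\mathcal O_k^\dagger$, and measure the arm register. On outcome zero, the unnormalized state of the control qubit is
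$$(|0\rangle+\cos(2J\theta_k)|1\rangle)/\sqrt2.$$
The test clicks if both outcomes are zero and a Bell measurement finds the two control qubits in $(|01\rangle-|10\rangle)/\sqrt2$. The click probability is
$$\tfrac18\,\mathbb E(\cos2J\theta_a-\cos2J\theta_b)^2\le n^2d^2/2.$$

With $s=\theta_a+\theta_b$, the square equals
$$1+\tfrac12\cos4J\theta_a+\tfrac12\cos4J\theta_b-\cos2Js-\cos2Jd.$$
For every $x$, we have $0\le\mathbb E\cos2Jx=|\mathbb Ee^{2iUx}|^2\le(n\sin x)^{-2}$. If $d\ge\pi/n$, then $s\in[d,\pi-d]$ gives $n\sin s\ge n\sin d\ge2$. The expected square is then at least $1/2$. □

This test is the only place where our algorithms carry quantum information between arms, and it carries one qubit.

For $\epsilon\in(0,1]$ and $\alpha\in(0,1/2]$, define $\mathrm{Duel}(a,b,\epsilon,\alpha)$ as follows.

1. Run $R=\lceil16\log(2/\alpha)\rceil$ independent tie tests with $n=\lceil\pi/\epsilon\rceil\le5/\epsilon$.
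2. Run $\mathrm{Est}(\cdot,\epsilon/8,\beta)$ on both arms, with $\beta=\alpha/(26R)$, and put $\hat d=\hat\theta_a-\hat\theta_b$.
3. If some test clicked and $\hat d\ge3\epsilon/4$, report the *margin* $w=\hat d/2$. Otherwise report nothing.

Call a margin *false* if $w\ge d$, and *large* if $w\ge d/4$. When $d\le0$, every margin is false.

**Lemma 5** (Duel). *A duel makes $O(\epsilon^{-1}\log(1/\alpha))$ queries. If $d\ge\epsilon$, it reports a large margin with probability at least $1-\alpha$. For every $d$, it reports a false margin with probability at most $\alpha\min\{|d|/\epsilon,\epsilon/|d|\}$.*

*Proof.* The query count follows from Lemmas 3 and 4. If $d\ge\epsilon$, then some test clicks and both estimates are accurate, except with probability $(15/16)^R+2\beta\le\alpha$. In that case $\hat d\ge3d/4$, so a large margin is reported.

A false margin needs $\hat d\ge\max\{3\epsilon/4,2d\}$, and hence $\hat d-d\ge\max\{3\epsilon/8,|d|\}$. One estimate must then err by at least half this amount. By Lemma 3, this has probability at most $2\beta\min\{1,\epsilon/|d|\}$, which suffices when $|d|>\epsilon$. When $|d|\le\epsilon$, multiply by the probability of the independent event that some test clicks, which is at most $13Rd^2/\epsilon^2$. □

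Let $\mathrm{Match}(a,b,\alpha)$ be the infinite sequence of independent duels $\mathrm{Duel}(a,b,2^{-i},\alpha/4)$, $i=0,1,\dots$. Duel $i$ has *weight* $2^i$, and each unit of weight costs $O(\log(1/\alpha))$ queries. Duels are played only when needed, but in the analysis we regard the whole sequence as drawn. If $d>0$, let $W$ be the total weight up to and including the first large margin.

**Lemma 6** (Comparison without an iterated logarithm).

*(a) The probability that a match ever reports a false margin is at most $\alpha$.*

*(b) Consider matches with parameter $\alpha$ and differences $d_k>0$, where $\sum_k1/d_k\le h$. For $t\ge8h$, we have $\mathbb P(\sum_kW_k>t)\le128\alpha h^2/t^2$.*

*Proof.* Part (a) follows from Lemma 5 and $\sum_i\min\{2^i|d|,(2^i|d|)^{-1}\}\le4$.

For (b), consider one match, and let $i_0\ge0$ be least with $2^{-i_0}\le d$. Then $2^{i_0}\le2/d$, so duels $0,\dots,i_0$ weigh at most $4/d$ in total. For $j\ge1$, the probability of seeing no large margin before duel $i_0+j$ is at most $(\alpha/4)^j$. Thus
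$$\mathbb E(W-4/d)_+^2\le\sum_{j\ge1}4^{i_0+j+1}(\alpha/4)^j\le32\alpha/d^2.$$
By Minkowski's inequality, $\sum_k(W_k-4/d_k)_+$ has second moment at most $32\alpha h^2$. It exceeds $t/2$ whenever $\sum_kW_k>t$. Apply Markov's inequality. □

### 4.2 Proposing an Answer

We next find a likely answer with $O(T\log(m/\delta))$ queries when $T\ge H$. To avoid a union bound over arms or gap scales, we learn a threshold on nested random samples. Both the costs and the failure probabilities then form geometric series. We need two subroutines.

$\mathrm{Filter}(U,x,B,\alpha)$ plays fresh matches $\mathrm{Match}(x,k,\alpha)$, $k\in U$, side by side. In round $i$, every surviving arm plays duel $i$ and is removed if a margin is reported. The procedure returns the surviving set when that set is empty or when the next round would raise the total weight above $B$.

**Lemma 7** (Filter). *Each arm with $\theta_k\ge x$ survives with probability at least $1-\alpha$. Suppose that $U$ is partitioned into $U'$ and $U''$, with $\theta_k<x$ on $U''$ and $\sum_{k\in U''}W_k\le B/3$. Then at most $2|U'|$ arms survive.*

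*Proof.* The first claim is Lemma 6(a). Suppose the procedure stops before round $i$ with $f>0$ survivors in $U''$. Playing that round would bring the total weight above $B$, but to at most $|U'|2^{i+1}+B/3$. Hence $|U'|2^i>B/3\ge f2^i$. □

The second subroutine is the standard halving method. Its proof is in Appendix A.3.

**Lemma 8** (Quantile). *Let $|A|\ge m$, $\epsilon>0$ and $\beta\in(0,1/2]$. A procedure $\mathrm{Quantile}(A,\epsilon,\beta)$ makes $O(|A|\epsilon^{-1}\log(m/\beta))$ queries and returns a number in $[0,\pi/2]$. With probability at least $1-\beta$, this number is within $\epsilon$ of the $m$-th largest angle in $A$.*

For a budget $T\ge K$, set
$$M=\lceil2^8m/\delta\rceil,\qquad\beta_\ell=2^{-\ell-8}\delta,\qquad B_\ell=288\cdot4^{-\ell}T,\qquad L=\lfloor\log_4(K/m)\rfloor.$$

**Algorithm 1:** $\mathrm{Shortlist}(T)$

1. Order the arms uniformly at random, and let $U_\ell$ be the first $\lceil4^{-\ell}K\rceil$ of them. Set $x_{L+1}=0$.
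2. For $\ell=L,L-1,\dots,0$:
   - Set $A_\ell=\mathrm{Filter}(U_\ell,x_{\ell+1},B_\ell,\beta_\ell/m)$. If $|A_\ell|<m$, return failure.
   - Set $\epsilon_\ell=|A_\ell|/(2B_\ell)$ and $x_\ell=\max\{0,\mathrm{Quantile}(A_\ell,\epsilon_\ell,\beta_\ell)-\epsilon_\ell\}$.
3. Set $A=\mathrm{Filter}(U_0,x_0,B_0,\beta_0/m)$. Return $A$ if $m\le|A|\le18M$, and failure otherwise.

**Lemma 9** (Shortlist). *Algorithm 1 always makes $O(T\log(m/\delta))$ queries. If $T\ge H$, it returns a set containing $\{1,\dots,m\}$ with probability at least $1-\delta/16$.*

*Proof.* Level $\ell$ costs $O(B_\ell\log(m/\beta_\ell))$ queries, and these costs sum to the stated bound. Assume $T\ge H$.

**Step 1. Count the arms near the boundary.** Let $N(z)=|\{k:\theta_k\ge\theta_m-z\}|$ and $r_\ell=8^\ell M$. Put $D_\ell=\Gamma_{m+r_\ell}$ if $m+r_\ell\le K$, and $D_\ell=\infty$ otherwise. The definition of $H$ gives
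$$N(z)\le m+Tz,\qquad r_\ell\le TD_\ell.$$
Also $N(z)\le m+r_\ell$ if $z<D_\ell$ or $D_\ell=\infty$. With $g_\ell=D_\ell+D_{\ell+1}/4$, we claim that
$$N(2g_\ell)\le9TD_\ell. \tag{3}$$
If $D_{\ell+1}$ is infinite or exceeds $4D_\ell$, then $N(2g_\ell)\le m+r_{\ell+1}\le9r_\ell$. Otherwise $2g_\ell\le4D_\ell$, and $N(2g_\ell)\le m+4TD_\ell\le5TD_\ell$. This proves Eq. (3).

**Step 2. Improve the threshold by induction.** Let $y_\ell$ be the $m$-th largest angle in $U_\ell$ for $\ell\le L$, and put $y_{L+1}=0$. Then $y_{\ell+1}\le y_\ell$ and $y_0=\theta_m$. We maintain
$$\theta_m-g_\ell\le x_\ell\le y_\ell. \tag{4}$$
This holds at level $L+1$, because $r_{L+1}>K$.

Suppose it holds at level $\ell+1$. Call arm $k$ *near* if $\theta_k\ge\theta_m-2g_{\ell+1}$, and *far* otherwise. This partition is deterministic. Each arm lies in $U_\ell$ with probability at most $2\cdot4^{-\ell}$, and these inclusions have nonpositive covariances. For each statement below, the probability that it fails while the induction hypothesis and the earlier statements hold is at most $\beta_\ell$.

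1. *$y_\ell\ge\theta_m-D_\ell$.* The $m$-th smallest index in $U_\ell$ has mean $m(K+1)/(|U_\ell|+1)\le4^\ell m$. Apply Markov's inequality at $r_\ell$.
2. *$U_\ell$ has at most $2\nu$ near arms, where $\nu=18\cdot4^{-\ell}TD_{\ell+1}$.* This is trivial if $\nu=\infty$. Otherwise, by Eq. (3), the count has mean and variance at most $\nu$. Chebyshev's inequality gives failure probability at most $1/\nu\le4^\ell/r_{\ell+1}\le\beta_\ell$.
3. *The sum of $1/\Gamma_k$ over the far arms of $U_\ell$ is at most $4\cdot4^{-\ell}T$.* Its mean is at most $\nu'=2\cdot4^{-\ell}T$. Each term is at most $1/D_{\ell+1}\le T/r_{\ell+1}$, so its variance is at most $\nu'T/r_{\ell+1}$. Chebyshev's inequality again gives at most $4^\ell/r_{\ell+1}$.
4. *The far arms of $U_\ell$ have $\sum W_k\le B_\ell/3$.* Each has $x_{\ell+1}-\theta_k\ge\Gamma_k/2$. Apply Lemma 6(b) with $h=8\cdot4^{-\ell}T$ and $t=12h$.
5. *The best $m$ arms of $U_\ell$ survive the filter.* This follows from Lemma 7, since $x_{\ell+1}\le y_\ell$.
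6. *The call to Quantile succeeds.* This is Lemma 8.

When all six hold, Lemma 7 gives $|A_\ell|\le4\nu=B_\ell D_{\ell+1}/4$, so $\epsilon_\ell\le D_{\ell+1}/8$. Therefore
$$y_\ell-D_{\ell+1}/4\le x_\ell\le y_\ell. \tag{5}$$
Together with statement 1, this proves Eq. (4) at level $\ell$.

**Step 3. Apply the last filter.** Eq. (5) gives $\theta_m-D_1/4\le x_0\le\theta_m$. Now call arm $k$ near if $\theta_k\ge\theta_m-D_1/2$. There are at most $m+r_1\le9M$ near arms, and every other arm has $x_0-\theta_k\ge\Gamma_k/2$. As in statements 4 and 5, except with probability $2\beta_0$, the set $A$ contains the top $m$ arms and has size at most $18M$. The total failure probability is at most $6\sum_\ell\beta_\ell+2\beta_0\le14\delta/256$. □

The shortlist is small enough for ordinary successive elimination, which yields the following procedure. Its proof is in Appendix A.4.

**Lemma 10** (Proposal). *For $T\ge K$, a procedure $\mathrm{Propose}(T)$ makes $O(T\log(m/\delta))$ queries. It returns either failure, or an $m$-set $S$, a pivot $u\in S$, and numbers $\epsilon$ and $(\epsilon_a)_{a\in S}$ with*
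$$\frac1{256T}\le\epsilon\le\epsilon_a\le\min\Big\{1,\frac{18M}T\Big\},\qquad\sum_{a\in S}\frac1{\epsilon_a}\le256T. \tag{6}$$
*If $T\ge H$, then with probability at least $1-3\delta/32$,*
$$S=\{1,\dots,m\},\qquad\epsilon\le\Gamma/48,\qquad\theta_a-\theta_u\ge4\epsilon_a-6\epsilon\quad\text{for all }a\in S. \tag{7}$$

### 4.3 Algorithm for Best Arm Identification

The algorithm accepts a proposed arm once it has a margin against every other arm. Each ordered pair has a single match for the whole run, and its outcomes are stored. Proposing the same wrong arm again therefore gives it no new chance of acceptance.

**Algorithm 2:** `Q-Cert`

1. Assign an independent stored $\mathrm{Match}(u,k,\alpha)$ to each ordered pair of arms, with $\alpha=\delta/2$.
2. For $T=K,2K,4K,\dots$:
   - Run a fresh $\mathrm{Propose}(T)$ with $m=1$ to obtain $u$. On failure, go to the next $T$.
   - For each $k\ne u$, read the stored match $(u,k)$ from its start to its first margin, playing new duels as needed. If the total weight read in this round would exceed $T$, go to the next $T$.
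   - Output $u$ and stop.

**Theorem 4** (Query complexity of Algorithm 2). *`Q-Cert` is $\delta$-correct. There is a universal constant $C$ such that, on every instance with a unique best arm,*
$$\mathbb P\big(Q>Ct\,H\log(1/\delta)\big)\le\delta/t^2\qquad\text{for all }t\ge1.$$
*In particular, $\mathbb E[Q]=O(H\log(1/\delta))=O(\sum_k\Delta_k^{-1}\log(1/\delta))$.*

*Proof.* **Correctness:** Arm $u\ge2$ can be output only if each of the $u-1$ independent matches $(u,k)$, $k<u$, reports a margin. All such margins are false. By Lemma 6(a), the error probability is at most $\sum_{u\ge2}(\delta/2)^{u-1}\le\delta$.

**Query complexity:** The round with budget $T$ costs $O(T\log(1/\delta))$ queries. Let $T_0$ be the first budget that is at least $32H$, so $T_0\le64H$. Regard the proposals of all rounds as drawn in advance, and call a round *good* if Eq. (7) holds. The proposals are independent of each other and of the stored matches. From $T_0$ on, each round is good with probability at least $1-\delta/8$.

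A good round with budget $T$ ends the run unless $\sum_{k\ge2}W_{1,k}>T$. For $T\ge T_0$, Lemma 6(b) bounds the probability of this by $128\alpha H^2/T^2$.

Suppose the run continues beyond budget $2^sT_0$. Either none of the rounds $T_0,\dots,2^sT_0$ is good, or the last good one has budget $2^{s-j}T_0$ for some $j$ and did not end the run. The probability is therefore at most
$$\Big(\frac\delta8\Big)^{s+1}+\sum_{j=0}^s8^{-j}\,\frac{128\alpha H^2}{4^{s-j}T_0^2}\le4^{-s}\Big(\frac\delta8+\frac\alpha4\Big)\le\delta\,4^{-s-1}. \tag{8}$$
The rounds through $2^sT_0$ cost $O(2^sH\log(1/\delta))$ queries. Taking $s=\lfloor\log_2t\rfloor$ gives the tail bound, which implies almost sure termination and the bound on the mean. □

*Remark* 2 (Optimality). Fix $\eta>0$. By Theorems 1 and 4, every instance with $\mu_1\le1-\eta$ has query complexity $\Theta_\eta(H\log(1/\delta))$, for every $\delta\le1/4$. On such an instance, `Q-Cert` is within a constant factor of every $\delta$-correct algorithm, including one designed for that instance. By Theorem 3, no staged algorithm has this property.

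### 4.4 Algorithm for Top *m* Arms Identification

Comparing every selected arm with every unselected arm would cost an extra factor $m$. Instead, we certify that all unselected arms lie well below the pivot, and check with fresh estimates that no selected arm does.

**Algorithm 3:** `Q-CertTop`

1. Assign an independent stored $\mathrm{Match}(u,k,\alpha)$ to each ordered pair of arms, with $\alpha=\delta/(2^{14}mM)$.
2. For $T=K,2K,4K,\dots$:
   - Run a fresh $\mathrm{Propose}(T)$. On failure, go to the next $T$.
   - For each $a\in S$, run $\mathrm{Est}(\cdot,\epsilon_a,\alpha)$ afresh on $a$ and on $u$. If $\hat\theta_a-\hat\theta_u<2\epsilon_a-6\epsilon$, go to the next $T$.
   - For each $k\notin S$, read the stored match $(u,k)$ from its start to its first margin of at least $12\epsilon$. If the total weight read in this round would exceed $T$, go to the next $T$.
   - Output $S$ and stop.

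**Theorem 5** (Query complexity of Algorithm 3). *`Q-CertTop` is $\delta$-correct. There is a universal constant $C$ such that, on every instance with a unique top set,*
$$\mathbb P\big(Q>Ct\,H\log(m/\delta)\big)\le\delta/t^2\qquad\text{for all }t\ge1.$$
*In particular, $\mathbb E[Q]=O(H\log(m/\delta))$.*

The proof is in Appendix A.5.

*Remark* 3 (Optimality). Flipping the reward qubit exchanges $m$ and $K-m$ and preserves $H$. So $m$ may be replaced by $\min\{m,K-m\}$ in the logarithm, and Theorem 2 shows that this dependence is optimal in the worst case. If $\delta\le1/\min\{m,K-m\}$, Theorem 1 shows that the bound is also optimal on every instance with $\eta\le\mu_{m+1}<\mu_m\le1-\eta$.

## 5 Future Directions

The constant in Theorem 1 deteriorates logarithmically as the best mean approaches one, and we have not determined the instance-wise complexity in that limit. For TMI at constant confidence, Theorem 2 does not say which gap profiles force the factor $\log m$. Finally, our constants were chosen to keep the proofs short and would have to be much smaller for practical use.

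## References

Aronow, P. M.; Kallus, N.; and Lopatto, P. 2026. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

Beals, R.; Buhrman, H.; Cleve, R.; Mosca, M.; and de Wolf, R. 2001. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4): 778–797.

Brassard, G.; Høyer, P.; Mosca, M.; and Tapp, A. 2002. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305: 53–74.

Buhrman, H.; Cleve, R.; Watrous, J.; and de Wolf, R. 2001. Quantum fingerprinting. *Physical Review Letters*, 87: 167902.

Chen, L.; Li, J.; and Qiao, M. 2017. Towards instance optimal bounds for best arm identification. In *COLT*.

Even-Dar, E.; Mannor, S.; and Mansour, Y. 2002. PAC bounds for multi-armed bandit and Markov decision processes. In *COLT*.

Farrell, R. H. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35(1): 36–72.

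Floyd, R. W.; and Rivest, R. L. 1975. Expected time bounds for selection. *Communications of the ACM*, 18(3): 165–172.

Hu, M.; Hu, J.-Q.; and Zhou, E. 2026. Quantum Monte Carlo tree search with fixed confidence. arXiv:2609.33132.

Kalyanakrishnan, S.; and Stone, P. 2010. Efficient selection of multiple bandit arms: Theory and practice. In *ICML*.

Kalyanakrishnan, S.; Tewari, A.; Auer, P.; and Stone, P. 2012. PAC subset selection in stochastic multi-armed bandits. In *ICML*.

Karnin, Z. 2016. Verification based solution for structured MAB problems. In *NeurIPS*.

Liu, M.; Li, Z.; and Lui, J. C. S. 2026. Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms. arXiv:2608.14319.

Mande, N. S.; and de Wolf, R. 2026. Tight bounds for quantum phase estimation and related problems. *Quantum*, 10: 2140.

Sparse quantum linear bandits with polylogarithmic regret. 2026. arXiv:2612.37509.

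Wan, Z.; Zhang, Z.; Li, T.; Zhang, J.; and Sun, X. 2023. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. In *AAAI*.

Wang, D.; You, X.; Li, T.; and Childs, A. M. 2021. Quantum exploration algorithms for multi-armed bandits. In *AAAI*.

Wang, X.; Chen, Y.-Z. J.; Guedes de Andrade, M.; Allcock, J.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. n.d. Quantum best arm identification: Query complexity lower bound and near-optimal algorithm. Manuscript.

Wang, X.; Chen, Y.-Z. J.; Guedes de Andrade, M.; Allcock, J.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. 2025. Quantum best arm identification with quantum oracles. In *AAAI*.

Yao, J.; Zhao, J.; and Zhou, X. 2026. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

# Supplementary Material

## A Deferred Proofs

### A.1 Proof of Theorem 2

Fix oracle families $\mathcal O_k(y)$ as in Section 3.1. Let $\bar Q$ be the supremum of $\mathbb E[Q]$ over the stated instances. We may assume it is finite. Put
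$$n=8\bar Q/(K-m),\qquad r=\lceil12en\gamma\rceil+3,\qquad p=(48e)^{-r}.$$

Fix one such instance, with top set $S$. At least half of the arms $b\notin S$ have $\mathbb E[Q_b]\le n/4$. For each of them, the event that the output is $S$ and $Q_b\le n$ has probability at least $1/2$. Apply Lemma 2(b) to arm $b$, with $I=[\frac\pi4-2\gamma,\frac\pi4+\gamma]$ and $\rho=1/6$. It shows that if $\theta_b$ is replaced by a uniform point of $I^+$, then $S$ is still output with probability at least $p/2$.

For any set $V$ of arms, let $\mathbb P_V$ be the law of the run when the angles are independent, uniform on $I^+$ for arms in $V$ and uniform on $I^-$ for the others. Averaging over instances with top set $S$ gives
$$\sum_{b\notin S}\mathbb P_{S\cup\{b\}}(\text{output }S)\ge(K-m)p/4.$$
Sum over all $m$-sets $S$ and group the terms by $V=S\cup\{b\}$. Different outputs are disjoint events, so each $V$ contributes at most 1. Hence
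$$\binom Km\frac{(K-m)p}4\le\binom K{m+1},\qquad\text{that is,}\qquad p\le\frac4{m+1}.$$
It follows that $\log m=O(1+\bar Q\gamma/K)$. Theorem 1 with $\eta=1/4$ gives $1<\log(1/\delta)=O(\bar Q\gamma/K)$. Adding the two bounds proves the theorem. □

### A.2 Proof of Theorem 3

For a staged algorithm, each transcript probability factors as
$$P_{y_1,y_2}(\tau)=f_\tau(y_1)g_\tau(y_2). \tag{9}$$
This holds because, given the classical record so far, each stage involves only one oracle.

Suppose the theorem fails, and put $c=1/2000$ and $Y=[\pi/8,\pi/6]$. For large $i$, let $\gamma_i=e^{-i^2}$ and $n_i=16c(\log i)/\gamma_i$. Let $E_i$ be the set of transcripts with $n_{i-1}<Q\le n_i$. These sets are disjoint. Fix $y\in Y$ and write $\gamma=\gamma_i$, $P=P_{y+\gamma,y}$ and $I=[y,y+\gamma]$.

**Step 1. The run often stops in $E_i$.** Markov's inequality gives $P(Q>n_i)\le1/8$. Arm 2 is output with probability at most $1/4$. By Lemma 1 and correctness at $(y-\gamma,y)$, arm 1 is output within $n_{i-1}$ queries with probability at most $1/4+4n_{i-1}\gamma_i=1/4+o(1)$. Thus $P(E_i)\ge1/3$ for large $i$, uniformly in $y$.

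**Step 2. Move this probability to tied instances.** For $\tau\in E_i$ with $P(\tau)>0$, define
$$F_\tau(z)=P_{z,y}(\tau)/P(\tau),\qquad G_\tau(z)=P_{y+\gamma,z}(\tau)/P(\tau).$$
Then $F_\tau(y+\gamma)=G_\tau(y)=1$, and Eq. (9) gives $P_{z,z}(\tau)=P(\tau)F_\tau(z)G_\tau(z)$.

Let $r=\lceil4en_i\gamma\rceil+10$. Since $\sup_I|F^{(r)}|\le|F^{(r)}(y)|+\int_I|F^{(r+1)}|$, Lemma 1 yields
$$\sum_\tau P(\tau)\frac{\gamma^r}{r!}\sup_I|F_\tau^{(r)}|\le\frac{(2n_i\gamma)^r}{r!}(1+2n_i\gamma)\le r2^{-r}<\frac1{100}.$$
The same holds for $G_\tau$. By Markov's inequality, both remainder terms are at most $1/2$ on a subset of $E_i$ of probability at least $1/3-1/25>1/4$.

Put $\lambda=(12e)^{-r}/4$. For a transcript in this subset, Lemma 2(a) with $\rho=1/3$ shows that each of $\{F_\tau\le\lambda\}$ and $\{G_\tau\le\lambda\}$ has measure less than $\gamma/3$ in $I$. Therefore
$$\frac1\gamma\int_y^{y+\gamma}P_{z,z}(E_i)\,dz\ge\frac{\lambda^2}{12}\ge\frac{c'}i$$
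for a universal $c'>0$. The last inequality uses $r\le64ec\log i+11$ and $128ec\log(12e)<1$.

**Step 3. Sum over scales.** Integrating over $y\in Y$ gives $\int_0^{\pi/2}P_{z,z}(E_i)\,dz\ge c'|Y|/i$. The right side is not summable. The left side sums to at most $\pi/2$ because the $E_i$ are disjoint. This is a contradiction. □

### A.3 Proof of Lemma 8

If $\epsilon\ge\pi/2$, return 0. Otherwise, in phase $i=1,2,\dots$, run $\mathrm{Est}(k,\epsilon_i,\alpha_i)$ on every remaining arm, where $\epsilon_i=(3/4)^i\epsilon/6$ and $\alpha_i=2^{-i}\beta/(5m)$. If at most $4m$ arms remain, return the $m$-th largest estimate. Otherwise keep the half with the largest estimates, rounding up.

Consider a halving phase with $n>4m$ arms and $m$-th largest angle $y$. Except with probability $(m+4)\alpha_i\le2^{-i}\beta$, the best $m$ arms have accurate estimates and fewer than $n/4$ estimates are inaccurate. If the best $m$ arms are all kept, $y$ is unchanged. Otherwise every kept estimate exceeds $y-\epsilon_i$, and more than $n/4>m$ of them are accurate. So the $m$-th largest angle falls by at most $2\epsilon_i$. It cannot rise.

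In the last phase, all estimates are accurate except with probability $4m\alpha_i\le2^{-i}\beta$. With probability at least $1-\beta$, the total error is thus at most $\sum_i2\epsilon_i=\epsilon$. Phase $i$ has $O(2^{-i}|A|)$ arms, so the number of queries is
$$O\Big(\frac{|A|}\epsilon\sum_i(2/3)^i\big(i+\log(m/\beta)\big)\Big)=O\Big(\frac{|A|}\epsilon\log\frac m\beta\Big).\qquad\square$$

### A.4 Proof of Lemma 10

**Procedure.** Run $\mathrm{Shortlist}(T)$, and return failure if it fails. Otherwise make all arms of $A$ active. Let $q$ denote $m$ minus the number of arms accepted so far. In round $i=0,1,\dots$, put $e_i=2^{-i}|A|/T$ and do the following.

1. Run $\mathrm{Est}(k,e_i,\delta/(2^{13}|A|))$ on every active arm. Each estimate has weight $1/e_i$.
2. Let $z$ be the $q$-th largest estimate. Accept the arms with estimates above $z+8e_i$ and reject those below $z-8e_i$. The others stay active.

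We always have $q\ge1$ and at least $q$ active arms. Round 0 has weight $T$. Stop before the first round that would raise the total weight above $256T$, and let $\epsilon$ be the last accuracy used.

Let $S$ consist of the accepted arms and the $q$ active arms with the largest final estimates. Let $u$ be the last of these $q$ arms, whose estimate is the final $z$. Let $\epsilon_a$ be the last accuracy used for arm $a$. Eq. (6) and the query bound follow from the weight limit and $|A|\le\min\{K,18M\}$.

**Analysis.** Let $T\ge H$. There are at most $256|A|$ estimates. So with probability at least $1-\delta/16-\delta/32$, the set $A$ contains the top $m$ arms and all estimates are accurate. Assume this.

By induction, accepted arms have angles above $\theta_m$ and rejected arms have angles below it. Indeed, while this holds, the $q$-th largest active angle is $\theta_m$, so $|z-\theta_m|<e_i$. An arm accepted in round $i$ then has $\theta_k>\theta_m+6e_i$, and a rejected arm has $\theta_k<\theta_m-6e_i$. An arm that stays active has $|\theta_k-\theta_m|<10e_i$.

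Let $i^*\ge0$ be least with $e_{i^*}\le\Gamma/48$. If arm $k$ is active in a round $1\le i\le i^*$, then
$$\Gamma_k\le|\theta_k-\theta_m|+\Gamma<20e_i+96e_i=116e_i.$$
Its weight over these rounds is therefore at most $232/\Gamma_k$. Rounds $0,\dots,i^*$ weigh at most $T+232H\le256T$, so they are all completed and $\epsilon\le\Gamma/48$.

In the final round, every active top arm has a larger estimate than every other active arm, so $S=\{1,\dots,m\}$. Also $|\theta_u-\theta_m|<2\epsilon$. An accepted arm $a$ has $\theta_a-\theta_u>6\epsilon_a-2\epsilon$. Any other $a\in S$ has $\epsilon_a=\epsilon$ and $\theta_a-\theta_u>-2\epsilon$. In both cases Eq. (7) holds. □

### A.5 Proof of Theorem 5

**Correctness:** We divide the wrong outputs into three cases.

*The pivot is $u=m+j$ with $j\ge1$.* At least $j$ of the $m+j-1$ arms $k<u$ lie outside $S$. Their independent stored matches $(u,k)$ must all report false margins. Over the whole run, this case has probability at most
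$$\sum_{j\ge1}\binom{m+j-1}j\alpha^j\le\sum_{j\ge1}(m\alpha)^j\le2m\alpha.$$

*A stored match between two top arms reports a false margin.* This has probability at most $m^2\alpha$.

*Neither of these occurs.* Then $u\le m$, some top arm $k$ is outside $S$, and some arm $b>m$ is in $S$. The margin against $k$ is not false, so
$$12\epsilon<\theta_u-\theta_k<\Gamma_u.$$
By Eq. (6), this forces $T\Gamma_u>1/22$.

Condition on any proposal with $u\le m$, $12\epsilon<\Gamma_u$ and a wrong $S$, and fix one $b\in S$ with $b>m$. Since $\theta_u-\theta_b\ge\Gamma_u$, arm $b$ passes its fresh check only if the two absolute estimation errors add up to at least $2\epsilon_b+\Gamma_u/2$. One of them is then at least $\epsilon_b+\Gamma_u/4$. By Lemma 3 and Eq. (6), this has probability at most
$$8\alpha\epsilon_b/\Gamma_u\le144\alpha M/(T\Gamma_u).$$
For fixed $u$, the sum over the doubling budgets with $T\Gamma_u>1/22$ is at most $144\cdot44\,\alpha M<2^{13}\alpha M$. There are $m$ choices of $u$.

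The total error probability is at most $(2m+m^2+2^{13}mM)\alpha\le\delta$.

**Query complexity:** We have $\log(1/\alpha)=O(\log(m/\delta))$. By Lemma 10, the round with budget $T$ therefore costs $O(T\log(m/\delta))$ queries.

Call a round good if Eq. (7) holds and its $2m$ fresh estimates are accurate. For $T\ge H$, this has probability at least $1-3\delta/32-2m\alpha\ge1-\delta/8$. The proposals and fresh estimates are independent across rounds and independent of the stored matches.

In a good round, every fresh check passes by Eq. (7). Each $k>m$ has $\theta_u-\theta_k\ge\Gamma_k\ge48\epsilon$, so a large margin in the match $(u,k)$ is at least $12\epsilon$. The round thus ends the run unless $\sum_{k>m}W_{u,k}>T$. Conditionally on all proposals and fresh estimates, Lemma 6(b) bounds the probability of this by $128\alpha H^2/T^2$ for $T\ge8H$. Eq. (8) now applies unchanged, and gives the tail bound and almost sure termination. □
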